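\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\BR}{\mathrm{BayesRegret}}
\newcommand{\Rf}{R_{\mathrm{first}}}
\newcommand{\Rl}{R_{\mathrm{later}}}

\title{The Price of Batched Feedback in Combinatorial Thompson Sampling}
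\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fleet of vehicles that learns energy efficient routes faces a combinatorial semi-bandit problem with batched feedback. For $d$ base arms, batch size $K$ and horizon $T$, {\AA}kerblom, Chen and Haghir Chehreghani bounded the Bayesian regret of Thompson Sampling by $\tilde{\mathcal O}(dK+d\sqrt T)$. We prove that the same algorithm has regret $\mathcal O\big(mK\sqrt{\log(ed/m)}+\sqrt{mdT}\big)$, where $m$ bounds the size of a super-arm. This holds for every prior, for correlated sub-Gaussian noise and for Lipschitz rewards, and it matches a worst-case lower bound for all algorithms up to a universal constant. We also find the sharp leading constant for the cost of the first batch, and show that with at least $\log(ed/m)$ batches the remaining ones cost only $\mathcal O(\sqrt{mdT})$. Finally, for a fixed Gaussian prior, we show that the regret after the first batch depends to leading order only on the number of batches, whatever their size.
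\end{abstract}

\section{Introduction}

The energy that an electric vehicle spends on a road segment is uncertain until the segment has been driven several times. A fleet can pool its measurements, but vehicles that depart together must choose their routes before any of them reports back. A fleet of $K$ vehicles is therefore a single learner whose feedback arrives in batches of size $K$.

{\AA}kerblom, Chen and Haghir Chehreghani \cite{source} studied this problem as a combinatorial semi-bandit with $d$ base arms, one per road segment. Their main result (Theorem 3 of \cite{source}) concerns batched Thompson Sampling (TS) with independent Gaussian priors, Gaussian noise of variance at most one, one initial observation per base arm, and $T\ge d$. Its proof gives
\begin{equation}\label{eq:old}
\BR(T)\le 4+4\sqrt{8\log T}\,\big(dK+d\sqrt T\big).
\end{equation}
The term $dK$ allows a whole batch to be wasted on every segment of the network. Those authors left the right dependence on $d$ open, and conjectured a lower bound with a factor $\sqrt d$ in the excess regret. In this paper we determine both terms up to universal constants.

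\subsection{Related Work}

With immediate feedback, Russo and Van Roy \cite{rvr14} analyzed TS through the fact that the selected and the optimal arm have the same posterior law. This is also our starting point. For semi-bandits with bounded rewards and super-arms of size $m$, the rate $\tilde{\mathcal O}(\sqrt{mdT})$ was proved in \cite{rvr16} for independent coordinates and in \cite{bs} in general. Ways to remove logarithmic factors from Bayesian bounds for TS appear in \cite{bl,zl}, and $\sqrt{mdT}$ is the adversarial minimax rate \cite{abl}. These results do not cover batches.

For delayed feedback, the reduction of \cite{joulani} pays for the delay once per arm. Arm elimination avoids this factor in ordinary bandits \cite{lancewicki}. The work closest to ours is that of Qin and Russo \cite{qr}, who use inverse propensity weights to show that TS tolerates delay. They treat $m=1$ with Gaussian priors and noise, and their bounds carry logarithmic factors. Parallel TS for Gaussian process bandits is analyzed in \cite{kandasamy,takeno}. The latter work obtains an additive dependence on the batch size and names tighter Bayesian bounds as an open direction. In adversarial semi-bandits, the delay multiplies $T$ under the square root \cite{hoeven}. The algorithms of \cite{kalkanli,karbasi} choose their own batch sizes, which a fleet of fixed size cannot do. We treat separately the batches in which a count doubles, a device used for parallel linear bandits in \cite{chan}.

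For a fixed prior, Lai \cite{lai} showed that the optimal Bayesian regret of ordinary sequential bandits is a constant times $\log^2T$. Finite-time bounds of this order for BayesUCB are given in \cite{atsidakou}.

\subsection{Our Contributions}

Our main result, Theorem \ref{thm:main}, replaces \eqref{eq:old} by
\[
\BR(T)=\mathcal O\Big(mK\sqrt{\log(ed/m)}+\sqrt{mdT}\Big).
\]
The batch term now scales with the length of a route, and the size of the network enters it only through a logarithm. There is no factor $\log T$. The prior is arbitrary, the noise may be correlated across base arms, and the reward may be non-linear. The reason for the gain is that TS overshoots a given number of plays of base arm $i$ by at most $K\,\Prob\{i\in\ba^*\}$ in expectation, and these probabilities sum to at most $m$.

Theorem \ref{thm:main} bounds the first batch and the later batches separately. Theorem \ref{thm:lower} shows that no algorithm can avoid any term of this finer bound, nor improve the leading constant for the first batch as $d/m\to\infty$.

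Theorem \ref{thm:gauss} complements these worst-case results in the Gaussian model of \cite{source}. With $B=T/K$ batches, the regret after the first batch is $(\Gamma+o(1))\log^2B$, where $\Gamma$ is the analogue of Lai's constant. The point of that theorem is that it holds uniformly in $K$.

\section{Reward Model}

We first describe the general problem and then its Gaussian special case.

\subsection{Setup of the Semi-Bandit Problem}

Let $\cA$ be a set of $d$ base arms, and let $\cI$ be a family of subsets of $\cA$, called super-arms, each of size at most $m$, where $1\le m\le d$. In navigation, base arms are edges and super-arms are paths. A mean vector $\bth\in\mathbb R^d$ is drawn from a known prior. Given $\bth$, the reward vectors $\bm r_0,\bm r_1,\dots$ are i.i.d.\ with mean $\bth$. Playing $\ba_t$ at time $t$ produces the feedback $(r_{i,t})_{i\in\ba_t}$.

The expected reward of $\ba$ is a known function $f_{\bth}(\ba)$, and $\ba^*$ is its maximizer. Ties are always broken by one fixed order on $\cI$. The instant regret is $\Delta_t:=f_{\bth}(\ba^*)-f_{\bth}(\ba_t)$.

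The horizon $T=BK$ consists of $B$ batches of $K$ time steps, and the feedback of a batch is released when the batch ends. We write
\[
\Rf:=\sum_{t=1}^{K}\E[\Delta_t],\qquad \Rl:=\sum_{t=K+1}^{T}\E[\Delta_t],\qquad \BR(T):=\Rf+\Rl .
\]
The history $H_t$ contains all super-arms selected before time $t$ and all feedback released before time $t$. Conditioning on $H_t$ is denoted by $\E_t$ and $\Prob_t$.

\subsection{Gaussian Model}\label{sec:gaussmodel}

In the Gaussian model, $f_{\bth}(\ba)=\sum_{i\in\ba}\theta_i$, the means $\theta_i\sim\mathcal N(\mu_{i,0},\varsigma_{i,0}^2)$ are independent, and given $\bth$ the rewards $r_{i,t}\sim\mathcal N(\theta_i,\sigma_i^2)$ are independent. All variances are positive and known. The posterior given $H_t$ is then a product of Gaussians $\mathcal N(\mu_{i,t},\varsigma_{i,t}^2)$. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function.

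\section{Thompson Sampling with Batched Feedback}

Algorithm \ref{alg:ts} is the batched algorithm of \cite{source}, stated for a general prior.

\begin{algorithm}[ht]
\caption{Batched Thompson Sampling}\label{alg:ts}
\begin{algorithmic}[1]
\For{$b\leftarrow1,\dots,B$}
  \For{$t\leftarrow(b-1)K+1,\dots,bK$}
    \State Draw $\tilde{\bth}$ independently from the posterior given the released feedback.
    \State Play $\ba_t\leftarrow\arg\max_{\ba\in\cI}f_{\tilde{\bth}}(\ba)$.
  \EndFor
  \State Receive the feedback of batch $b$.
\EndFor
\end{algorithmic}
\end{algorithm}

The earlier selections of the current batch carry no further information about $\bth$. Hence
\begin{equation}\label{eq:match}
\text{given $H_t$, the super-arm $\ba_t$ is independent of $\bth$ and has the law of $\ba^*$.}
\end{equation}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{asm:noise}--\ref{asm:init} below, for every prior and all $K,B\ge1$, Algorithm \ref{alg:ts} satisfies
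\begin{align*}
\Rf&\le mK\Big(\sqrt{2\log(2d/m)}+2\Big),\\
\Rl&\le 63\sqrt{mdT}+90\min\big\{mK,\sqrt{mdK}\big\}\sqrt{\log(ed/m)} .
\end{align*}
In particular, $\BR(T)=\mathcal O\big(mK\sqrt{\log(ed/m)}+\sqrt{mdT}\big)$. If $B\ge\log(ed/m)$, then $\Rl=\mathcal O(\sqrt{mdT})$.
\end{theorem}

\begin{assumption}\label{asm:noise}
For all $i\in\cA$ and $\lambda\in\mathbb R$, we have $\E[e^{\lambda(r_{i,t}-\theta_i)}\mid\bth]\le e^{\lambda^2/2}$.
\end{assumption}

\begin{assumption}\label{asm:lip}
For all $\ba,\bth,\bth'$, we have $|f_{\bth}(\ba)-f_{\bth'}(\ba)|\le\sum_{i\in\ba}|\theta_i-\theta_i'|$.
\end{assumption}

\begin{assumption}\label{asm:init}
One observation $r_{i,0}$ of each base arm is released before time $1$.
\end{assumption}

All three hold in the setting of \eqref{eq:old}. For a base arm $i$, let
\[
X_i:=\ind{i\in\ba^*},\qquad A_{i,t}:=\ind{i\in\ba_t},\qquad p_i:=\E[X_i],
\]
so that $\sum_ip_i\le m$. Let $N_t(i)$ be the number of observations of $i$ released before time $t$, and let $\hat\theta_{i,t}$ be their average. The count $\bar N_t(i):=1+\sum_{s=1}^{t-1}A_{i,s}$ also includes pending observations. Both counts are determined by $H_t$, and $1\le N_t(i)\le\bar N_t(i)$.

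We begin with the decomposition of \cite{rvr14}, with empirical means in place of confidence bounds.

\begin{lemma}\label{lem:decomp}
For every $t$, we have $\E[\Delta_t]\le\sum_{i\in\cA}\E\big[(X_i+A_{i,t})\,|\hat\theta_{i,t}-\theta_i|\big]$.
\end{lemma}

\begin{proof}
By \eqref{eq:match}, $\E_t[f_{\hat{\bth}_t}(\ba^*)]=\E_t[f_{\hat{\bth}_t}(\ba_t)]$. Therefore
\[
\E_t[\Delta_t]=\E_t\big[f_{\bth}(\ba^*)-f_{\hat{\bth}_t}(\ba^*)\big]+\E_t\big[f_{\hat{\bth}_t}(\ba_t)-f_{\bth}(\ba_t)\big].
\]
Apply Assumption \ref{asm:lip} to both terms and take expectations.
\end{proof}

A base arm with $p_i=0$ is almost surely never played and contributes nothing. In the following lemmas we fix $i$ with $p_i>0$ and drop it from the notation. For integers $j\ge0$, let
\[
Z_j:=2^{j/2}\max\big\{|\hat\theta_t-\theta| : t\le T,\ N_t\ge2^j\big\},
\]
where the maximum of the empty set is zero.

\begin{lemma}\label{lem:tail}
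For all $z>0$, we have $\Prob\{Z_j\ge z\mid\bth\}\le2e^{-z^2/2}$.
\end{lemma}

\begin{proof}
Put $A_0:=1$ and $\lambda:=z2^{-j/2}$. Given $\bth$, the process
\[
\exp\Big(\sum_{s=0}^{\tau}A_s\big(\lambda(r_s-\theta)-\lambda^2/2\big)\Big),\qquad \tau=0,\dots,T,
\]
is a supermartingale with mean at most one. If $N_t\ge2^j$ and $\hat\theta_t-\theta\ge\lambda$, then its value at the last release before $t$ is at least $e^{N_t\lambda^2/2}\ge e^{z^2/2}$. By Ville's maximal inequality, the probability that this happens for some $t$ is at most $e^{-z^2/2}$. The other sign is symmetric.
\end{proof}

The errors $Z_j$ are correlated with the decisions of the algorithm. The next standard estimate allows any such dependence. Define $g(q):=q\sqrt{\log(e/q)}$ for $0<q\le1$, and $g(q):=1$ for $q>1$.

\begin{lemma}\label{lem:select}
Let $Z\ge0$ satisfy $\Prob\{Z\ge z\}\le2e^{-z^2/2}$ for all $z>0$, and let $W\in[0,1]$ satisfy $\E[W]\le q$, where $q>0$. Then $\E[WZ]\le3g(q)$. If $q\le1$, then also $\E[WZ]\le q\big(\sqrt{2\log(2/q)}+1\big)$.
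\end{lemma}

\begin{proof}
We may assume $q\le1$. With $z_0:=\sqrt{2\log(2/q)}>1$,
\[
\E[WZ]=\int_0^\infty\E[W\ind{Z\ge z}]\,\mathrm dz\le qz_0+\int_{z_0}^\infty2e^{-z^2/2}\,\mathrm dz\le qz_0+\frac q{z_0}\le q(z_0+1)\le3g(q).\qedhere
\]
\end{proof}

On $(0,1]$, the ratio $g(q)/q^{3/4}$ is largest at $q=1/e$, where it is less than $1.11$. Hence, for every $x>0$,
\begin{equation}\label{eq:geom}
\sum_{j\in\mathbb Z}\frac{g(2^jx)}{\sqrt{2^jx}}\le\frac{1.11}{1-2^{-1/4}}+\frac1{1-2^{-1/2}}<10.5 .
\end{equation}

We now partition the time steps $K<t\le T$ into \emph{fresh} steps and \emph{stale} steps of each level $j\ge0$:
\[
\cF_j:=\{t>K: 2^j\le N_t\le\bar N_t<2^{j+1}\},\qquad
\cS_j:=\{t>K: 2^j\le N_t<2^{j+1}\le\bar N_t\}.
\]
In a stale step the arm has been played often enough to leave level $j$, but the feedback has not arrived. For a set $\cU$ of time steps, write $A(\cU):=\sum_{t\in\cU}A_t$. Part (b) of the next lemma is what removes the term $dK$.

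\begin{lemma}\label{lem:count}
For every $j\ge0$:
\begin{enumerate}
\item[(a)] $A(\cF_j)\le2^j$, and $\E[A(\cF_j)]=\E[X|\cF_j|]\le\min\{2^j,Tp\}$.
\item[(b)] $|\cS_j|\le K$, and $\E[A(\cS_j)]=\E[X|\cS_j|]\le\min\{2^{j+1},Kp\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the event $\{t\in\cU\}$ is determined by $H_t$ for each $t$, then \eqref{eq:match} gives
\begin{equation}\label{eq:swap}
\E[A(\cU)]=\sum_t\E\big[\ind{t\in\cU}\,\E_t[X]\big]=\E[X|\cU|].
\end{equation}
This proves both equalities. Each play increases $\bar N_t$ by one, so $A(\cF_j)\le2^j$. Together with $|\cF_j|\le T$, this proves (a).

If $t\in\cS_j$, then $N_s\ge2^{j+1}$ in all later batches. So $\cS_j$ lies within one batch, which gives $|\cS_j|\le K$ and $\E[X|\cS_j|]\le Kp$. Next, let $\cU:=\{1\le s\le T:\bar N_s<2^{j+1}\}$. If $\cS_j$ contains some $t$, then $\bar N_s\le N_t<2^{j+1}$ for all $s\le K$, so $\cU$ contains the whole first batch. Thus $|\cS_j|\le|\cU|$ always holds, and \eqref{eq:swap} yields $\E[X|\cS_j|]\le\E[A(\cU)]\le2^{j+1}$.
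\end{proof}

Combining these estimates bounds the contribution of one base arm after the first batch.

\begin{lemma}\label{lem:arm}
We have
\[
\sum_{t=K+1}^T\E\big[(X+A_t)|\hat\theta_t-\theta|\big]\le63\sqrt{Tp}+90\min\big\{Kp,\sqrt{Kp}\big\}\sqrt{\log(e/p)} .
\]
\end{lemma}

\begin{proof}
On $\cF_j\cup\cS_j$ we have $|\hat\theta_t-\theta|\le2^{-j/2}Z_j$.

For the fresh steps, put $x_j:=2^j/(Tp)$. By Lemmas \ref{lem:tail} and \ref{lem:count}, we can apply Lemma \ref{lem:select} to $W=A(\cF_j)/2^j$ with $q=1/x_j$. Since $X$ is a function of $\bth$, Lemma \ref{lem:tail} also holds conditionally on $X=1$. Under that conditional law, we apply Lemma \ref{lem:select} to $W=|\cF_j|/T$ with $q=x_j$. This gives
\begin{align*}
\sum_{j\ge0}2^{-j/2}\,\E\big[Z_j\big(A(\cF_j)+X|\cF_j|\big)\big]
&\le3\sum_{j\ge0}2^{-j/2}\big(2^jg(1/x_j)+Tp\,g(x_j)\big)\\
&=3\sqrt{Tp}\sum_{j\ge0}\Big(\frac{g(1/x_j)}{\sqrt{1/x_j}}+\frac{g(x_j)}{\sqrt{x_j}}\Big)\\
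\intertext{(By Eq.~\ref{eq:geom}, used twice)}
&\le63\sqrt{Tp}.
\end{align*}

For the stale steps, put $y_j:=2^{j+1}/(Kp)$. By Lemma \ref{lem:count}, both $A(\cS_j)/K$ and $X|\cS_j|/K$ lie in $[0,1]$ and have mean at most $p\min\{1,y_j\}$. For $y\le1$ we have $\log(e/(py))\le\log(e/p)\log(e/y)$, so $g(p\min\{1,y_j\})\le g(p)g(y_j)$. Lemma \ref{lem:select} now gives
\[
\sum_{j\ge0}2^{-j/2}\,\E\big[Z_j\big(A(\cS_j)+X|\cS_j|\big)\big]\le6Kg(p)\sum_{j\ge0}2^{-j/2}g(y_j).
\]
Since $g\le1$, the right side is at most $21Kg(p)$. Writing $2^{-j/2}=\sqrt{2/(Kp\,y_j)}$ and using \eqref{eq:geom}, it is also at most $63\sqrt2\,\sqrt{K/p}\;g(p)\le90\sqrt{Kp\log(e/p)}$.
\end{proof}

It remains to sum over the base arms.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\psi$ is concave and increasing on $[0,1]$, then $\sum_i\psi(p_i)\le d\,\psi(m/d)$. This applies to the functions $\sqrt q$, $g(q)$, $\sqrt{q\log(e/q)}$ and $q\sqrt{\log(2/q)}$, each extended by zero at $q=0$. Using the first three with Lemmas \ref{lem:decomp} and \ref{lem:arm} gives the bound on $\Rl$.

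For $t\le K$ we have $\hat\theta_{i,t}=r_{i,0}$. Assumption \ref{asm:noise} implies $\E[(r_{i,0}-\theta_i)^2\mid\bth]\le1$, so $\E[X_i|r_{i,0}-\theta_i|]\le p_i$. Since $\E[A_{i,t}]=p_i$, Lemma \ref{lem:select} gives
\[
\E\big[A_{i,t}|r_{i,0}-\theta_i|\big]\le p_i\big(\sqrt{2\log(2/p_i)}+1\big).
\]
Lemma \ref{lem:decomp} and the fourth function give the bound on $\Rf$.
\end{proof}

The rectified Gaussian reward of \cite{source} is $-\sum_{i\in\ba}\E[\max\{0,\sigma_i\xi-\theta_i\}]$, with the expectation over $\xi\sim\mathcal N(0,1)$. It satisfies Assumption \ref{asm:lip}, as does the bottleneck reward $\min_{i\in\ba}\theta_i$. Treating each round of simultaneous trips as a batch gives the following.

\begin{corollary}
Let $K$ vehicles each make $B$ synchronous trips in a network with edge set $\mathcal E$, along routes of at most $m$ edges. Under Assumptions \ref{asm:noise} and \ref{asm:init}, with linear, rectified Gaussian or bottleneck rewards, the total Bayesian regret of the fleet under Algorithm \ref{alg:ts} is
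\[
\mathcal O\Big(mK\sqrt{\log(e|\mathcal E|/m)}+\sqrt{m|\mathcal E|KB}\Big).
\]
\end{corollary}

\subsection{Lower Bounds}

Let $d\ge2m$ and $k:=\lfloor d/m\rfloor$. Consider a chain of $m$ stages with $k$ parallel road segments each, where a super-arm takes one segment per stage. Any remaining base arms are unused. Rewards are linear, the noise is independent and standard Gaussian, and Assumption \ref{asm:init} holds. Part (b) below is the classical argument of \cite{auer}.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that, for each of the following inequalities, some prior on this instance forces it on every algorithm with batch size $K$.
\begin{enumerate}
\item[(a)] $\Rf\ge c\,mK\sqrt{\log k}$. Here the prior is independent Gaussian.
\item[(b)] If $T\ge k$, then $\E[\Delta_t]\ge c\,m\sqrt{k/T}$ for all $t\le T$.
\item[(c)] If $B\ge2$ and $K\ge k\log k$, then $\Rl\ge c\,m\sqrt{kK\log k}$.
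\item[(d)] $\Rf\ge(1-o(1))\,mK\sqrt{2\log k}$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
All our priors make the stages independent. It suffices to bound the regret of one stage, viewing the other stages as internal randomness of the algorithm, and to multiply by $m$.

(a) Let $\theta_1,\dots,\theta_k$ be i.i.d.\ $\mathcal N(0,1)$. In the first batch, the posterior means are i.i.d.\ $\mathcal N(0,1/2)$, so no choice has expected reward above $\E[\max_j\theta_j]/\sqrt2$. Each step therefore costs at least $(1-1/\sqrt2)\,\E[\max_j\theta_j]\ge c\sqrt{\log k}$.

For the other parts, a uniformly random segment $J$ has mean $\delta$ and the rest have mean zero. Let $P_j$ be the law of the interaction given $J=j$, and let $P_0$, with expectation $E_0$, be its law when all means are zero. Let $I_t$ be the segment chosen at time $t$. Step $t$ costs $\delta(1-s_t)$, where $s_t:=\frac1k\sum_jP_j\{I_t=j\}$.

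(b) If $n_j$ is the total number of plays of $j$, then $\mathrm{KL}(P_0\|P_j)=\delta^2(1+E_0[n_j])/2$. Take $\delta=\sqrt{k/(8T)}$. By the inequalities of Pinsker and Jensen,
\[
s_t\le\frac1k+\frac\delta2\sqrt{1+T/k}\le\frac34 .
\]

(c) Take $\delta^2=k\log k/(100K)\le1/100$ and $n:=8K/k$. Now let $n_j$ count the plays of $j$ in the first batch. At most $k/8$ of these counts exceed $n$. They depend only on internal randomness and on the initial observations, whose laws under $P_j$ and $P_0$ are within $\delta/2$ in total variation. Hence $\frac1k\sum_jP_j\{n_j>n\}\le\frac18+\frac1{20}$.

Fix $t$ in the second batch, and let $L_j$ be the likelihood ratio of $(H_t,I_t)$ under $P_j$ and $P_0$. Conditioning on the initial observations and the selections of the first batch gives
\[
E_0\big[L_j^2\,\ind{n_j\le n}\big]\le e^{\delta^2(1+n)}\le e^{0.01}k^{0.08}.
\]
By Cauchy--Schwarz, $P_j\{I_t=j,\ n_j\le n\}\le e^{0.005}k^{0.04}\sqrt{P_0\{I_t=j\}}$. Averaging over $j$ gives $s_t\le0.175+e^{0.005}k^{-0.46}<0.91$ for all $k\ge2$. So the second batch costs at least $0.09K\delta$.

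(d) Put $\lambda:=\sqrt{2\log k}$ and $\delta:=\lambda-\sqrt\lambda$. In the first batch, the likelihood ratio is $\exp(\delta r_{j,0}-\delta^2/2)$, which is at most $ke^{-\lambda/2}$ when $r_{j,0}\le\lambda$. Also, $P_j\{r_{j,0}>\lambda\}\le e^{-\lambda/2}$. Thus $s_t\le2e^{-\lambda/2}$ for all $t\le K$.
\end{proof}

Consequently, for $m\le d/2$ and $T\ge d/m$, the worst-case Bayesian regret under Assumptions \ref{asm:noise}--\ref{asm:init} is
\[
\Theta\Big(mK\sqrt{\log(ed/m)}+\sqrt{mdT}\Big),
\]
both for TS and for the Bayes-optimal algorithm. This answers the question of \cite{source}. The coefficient of $K$ is of order $m\sqrt{\log(ed/m)}$, which exceeds $\sqrt d$ for long routes and is smaller than $\sqrt d$ for short ones. Parts (b)--(d) use non-Gaussian priors, and we do not claim them for independent Gaussian priors.

\section{Batched Feedback under a Fixed Gaussian Prior}

The priors in parts (b) and (c) above depend on $T$ and $K$. We now fix one instance of the Gaussian model of Section \ref{sec:gaussmodel} with $|\cI|\ge2$, and let $K$ and $B$ vary. No initial observations are used here. If they are available, the results apply conditionally on their values.

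For an ordered pair $(\ba,\ba')$ of distinct super-arms, let
\[
D:=f_{\bth}(\ba')-f_{\bth}(\ba),\qquad V:=\sum_{i\in\ba\setminus\ba'}\sigma_i^2 .
\]
With $p_D$ the prior density of $D$, define
\[
h(x,y):=p_D(x)\,\Prob\big\{f_{\bth}(\ba')\ge f_{\bth}(\ba'')-y\ \text{ for all }\ba''\in\cI\setminus\{\ba,\ba'\}\ \big|\ D=x\big\}.
\]
Three distinct vertices of a cube are never collinear, so each difference $f_{\bth}(\ba')-f_{\bth}(\ba'')$ is a non-degenerate Gaussian given $D$. Hence $h$ is bounded and continuous. The number $\rho:=h(0,0)$ is the prior density of a tie for first place between $\ba$ and $\ba'$. Summing over ordered pairs, set
\[
\Gamma:=\frac12\sum_{(\ba,\ba')}\rho\,V .
\]

\subsection{Regret Analysis}

\begin{theorem}\label{thm:gauss}
In the Gaussian model, Algorithm \ref{alg:ts} satisfies
\[
\lim_{B\to\infty}\ \sup_{K\ge1}\ \Big|\frac{\Rl}{\log^2B}-\Gamma\Big|=0 .
\]
Moreover, $\Rl\ge(\Gamma-o(1))\log^2B$ uniformly over all algorithms and all $K$.
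\end{theorem}

Since $\Rf=K\,\E[\Delta_1]$, the size of a fleet affects its total regret, to leading order, only through the first trip.

Write $\ell:=\log B$ and assume $\ell\ge2$. In this section, constants $C$ and asymptotic notation may depend on the instance, but are uniform in $K$. We compare TS with the greedy super-arm $\hat\ba_t:=\arg\max_{\ba}f_{\bm\mu_t}(\ba)$. Let $G_t(\ba)\ge0$ and $v_t(\ba)$ be the posterior mean and standard deviation of $f_{\bth}(\hat\ba_t)-f_{\bth}(\ba)$. Let $\pi_t(\ba):=\Prob_t\{\ba^*=\ba\}$ and $M_t:=f_{\bth}(\ba^*)-f_{\bth}(\hat\ba_t)\ge0$. By \eqref{eq:match},
\begin{equation}\label{eq:greedy}
\E[\Delta_t]=\E[M_t]+\E[G_t(\ba_t)].
\end{equation}

\begin{lemma}\label{lem:greedy}
We have $\pi_t(\hat\ba_t)\ge2^{-d}$ and $\E_t[M_t]\le C\,\E_t[v_t(\ba_t)]$.
\end{lemma}

\begin{proof}
With posterior probability $2^{-d}$, we have $\theta_i>\mu_{i,t}$ for all $i\in\hat\ba_t$ and $\theta_i<\mu_{i,t}$ for all other $i$. In that case $\hat\ba_t$ is the unique optimum.

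Let $Y_{\ba}:=f_{\bth}(\ba)-f_{\bth}(\hat\ba_t)$ and $x:=\sqrt{2\log(2|\cI|)}$. For $s\ge0$ we have $\Phi(-s-x)\le e^{-x^2/2}\Phi(-s)$. Since $\E_t[Y_{\ba}]\le0$, integrating this inequality gives
\[
\E_t\big[(Y_{\ba}-xv_t(\ba))^+\big]\le e^{-x^2/2}\,\E_t[Y_{\ba}^+]\le\frac{\E_t[M_t]}{2|\cI|}.
\]
Now $M_t\le xv_t(\ba^*)+\sum_{\ba}(Y_{\ba}-xv_t(\ba))^+$. Taking expectations and using \eqref{eq:match} yields $\E_t[M_t]\le2x\,\E_t[v_t(\ba_t)]$.
\end{proof}

The next lemma shows that the data from the first batch make up for all later delays. Define $n_t(\ba):=K+|\{s<t:\ba_s=\ba\}|$, so that $K\le n_t(\ba)<2T$.

\begin{lemma}\label{lem:kappa}
There is a random variable $\kappa\ge1$, determined by $\ba_1,\dots,\ba_K$ and independent of $\bth$, such that $\E[\kappa]\le C$ and, for all $t>K$ and $i\in\ba\in\cI$,
\[
\varsigma_{i,t}^2\le\frac{C\kappa}{n_t(\ba)},\qquad\text{and}\qquad\varsigma_{i,t}^2\le\frac{\sigma_i^2}{n_t(\ba)-2K}\quad\text{if }n_t(\ba)>2K .
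\]
\end{lemma}

\begin{proof}
Let $U(\ba)$ count the plays of $\ba$ in the first batch, and put $\kappa:=1+\sum_{\ba}K/(1+U(\ba))$. These plays are independent of $\bth$, and $U(\ba)$ is binomial with parameters $K$ and $\pi_1(\ba)$. Every super-arm is the unique optimum on an open orthant, so $\pi_1(\ba)>0$, and $\E[\kappa]\le1+\sum_{\ba}1/\pi_1(\ba)$.

The number $N$ of released observations of $i$ is at least $\max\{U(\ba),\,n_t(\ba)-2K\}$. Considering the cases $n_t(\ba)\ge3K$ and $n_t(\ba)<3K$ shows that $1+N\ge n_t(\ba)/(3\kappa)$. Both bounds follow from $\varsigma_{i,t}^{-2}=\varsigma_{i,0}^{-2}+N\sigma_i^{-2}$.
\end{proof}

\begin{lemma}\label{lem:up}
Algorithm \ref{alg:ts} satisfies $\Rl\le(\Gamma+o(1))\ell^2$.
\end{lemma}

\begin{proof}
Fix a pair $(\ba,\ba')$ and consider the steps $t>K$ with $\hat\ba_t=\ba'$. Abbreviate $G=G_t(\ba)$, $v=v_t(\ba)$, $z=G/v$, $n=n_t(\ba)$ and $n'=n_t(\ba')$. We bound the expected sums of $\pi_t(\ba)v$ and $\pi_t(\ba)G$ over these steps. Given $H_t$, we have $D\sim\mathcal N(G,v^2)$, and so
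\begin{equation}\label{eq:mills}
\pi_t(\ba)\le\Phi(-z),\qquad\pi_t(\ba)(G+v)\le Cv\phi(z),\qquad\pi_t(\ba)G\le v .
\end{equation}
Put $\Lambda:=\ell^{1/4}$ and $\beta(n):=\sqrt{2\log(2T/n)}\le2\sqrt\ell$, and define
\[
w(n):=\sqrt{\frac{C_1\kappa}{n}},\qquad
u(n):=\begin{cases}w(n)&\text{if }n\le\ell^2K,\\[2pt]\sqrt{(V+C_2/\Lambda)/n}&\text{if }n>\ell^2K.\end{cases}
\]
The variance $v^2$ is the sum of $\varsigma_{i,t}^2$ over the symmetric difference of $\ba$ and $\ba'$. By Lemma \ref{lem:kappa}, we can choose $C_2$ and then $C_1$ so that $u\le w$ and
\[
v\le\sqrt\Lambda\,w(n')\quad\text{if }n'\le\Lambda n,\qquad\qquad v\le u(n)\quad\text{if }n'>\Lambda n .
\]
We use the following facts repeatedly.
\begin{itemize}
\item By \eqref{eq:match}, $\pi_t(\ba)\E_t[Y]=\E_t[\ind{\ba_t=\ba}Y]$ for any function $Y\ge0$ of $(\bth,H_t)$. Each value of $n$ occurs at most once among the steps with $\ba_t=\ba$. The same holds for $\ba'$ and $n'$.
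\item The variable $D$ has a bounded prior density and is independent of $\kappa$.
\item $\sum_{n=K}^{2T}\E[w(n)^2]\le C\ell$.
\end{itemize}
We distinguish three cases, each determined by $H_t$.

\emph{Case 1: $n'\le\Lambda n$.} We have $\Prob_t\{|D|\le v\}=\int_{-1}^1\phi(z+x)\,\mathrm dx\ge\phi(z)$, and $\pi_t(\ba')\ge2^{-d}$. So \eqref{eq:mills} gives $\pi_t(\ba)(G+v)\le C\pi_t(\ba')\,v\,\Prob_t\{|D|\le v\}$. The expected sum over these steps is at most
\[
C\sum_{n'=K}^{2T}\E\Big[\sqrt\Lambda\,w(n')\,\ind{|D|\le\sqrt\Lambda\,w(n')}\Big]\le C\Lambda\ell .
\]

\emph{Case 2: $n'>\Lambda n$ and $G>\beta(n)u(n)$.} Here $z>\beta(n)$, so
\[
z^2-\beta(n)^2\ge\frac{z^2-\beta(n)^2}{4\ell}\ge\frac{z^2}{4\ell}-1 .
\]
By Jensen's inequality and $\E_t[D^2]=v^2(z^2+1)$,
\[
\phi(z)\le\frac{Cn}T\,e^{-z^2/(8\ell)}\le\frac{Cn}T\,\E_t\big[e^{-D^2/(8\ell v^2)}\big].
\]
Let $s$ range over the $\mathcal O(\ell)$ values $K,2K,4K,\dots$ below $2T$. For the value with $s\le n<2s$ we have $v\le w(s)$. By \eqref{eq:mills}, the expected sum of $\pi_t(\ba)(G+v)$ over these steps is at most
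\[
T\sum_s\frac{Cs}T\,\E\Big[w(s)\,e^{-D^2/(8\ell w(s)^2)}\Big]\le C\sum_ss\sqrt\ell\;\E[w(s)^2]\le C\ell^{3/2}.
\]

\emph{Case 3: $n'>\Lambda n$ and $G\le\beta(n)u(n)$.} Here $\Prob_t\{|D|\le(\beta(n)+1)u(n)\}\ge1/2$. For any weights $\gamma(n)\ge0$ that depend only on $n$ and $\kappa$, the expected sum of $\pi_t(\ba)\gamma(n)$ over these steps is therefore at most
\[
2\sum_{n=K}^{2T}\E\big[\gamma(n)\,\ind{|D|\le(\beta(n)+1)u(n)}\big]\le C\sqrt\ell\sum_{n=K}^{2T}\E[\gamma(n)u(n)].
\]
Taking $\gamma=u$ bounds the expected sum of $\pi_t(\ba)v$ by $C\ell^{3/2}$. Taking $\gamma=\beta u\,\ind{n\le\ell^2K}$ bounds the expected sum of $\pi_t(\ba)G$ over the steps with $n\le\ell^2K$ by $C\ell\log\ell$.

The terms $\pi_t(\ba)v$ are now bounded in all three cases. Summing over pairs and applying Lemma \ref{lem:greedy}, we obtain
\begin{equation}\label{eq:M}
\sum_{t>K}\E[M_t]\le C\sum_{t>K}\E[v_t(\ba_t)]\le C\ell^{3/2}.
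\end{equation}

It remains to bound $\pi_t(\ba)G$ in Case 3 when $n>\ell^2K$. There $u=u(n)$ and $\beta=\beta(n)$ are deterministic functions of $n$. Let $\Omega_t$ be the event that $|D-G|\le\Lambda u$ and $M_t\le u$. By the inequalities of Chebyshev and Markov, $\Prob_t(\Omega_t^c)\le\Lambda^{-2}+\E_t[M_t]/u$. Since $\pi_t(\ba)G\le v\le u$, this gives
\[
(1-\Lambda^{-2})\,\pi_t(\ba)G\le\pi_t(\ba)G\,\Prob_t(\Omega_t)+\E_t[M_t].
\]
The last term is covered by \eqref{eq:M}. On $\Omega_t$, we have $G\le D+\Lambda u$ and $-\Lambda u\le D\le(\beta+\Lambda)u$, and no super-arm beats $\ba'$ by more than $u$. The expected sum of the first term is thus at most
\begin{align*}
&\sum_{\ell^2K<n\le2T}\ \int_{-\Lambda u}^{(\beta+\Lambda)u}(x+\Lambda u)\,h(x,u)\,\mathrm dx\\
\intertext{(Continuity of $h$, since $(\beta+\Lambda)u\le C/\sqrt\ell$ in this range)}
&\le(\rho+o(1))\Big(V+\frac{C_2}\Lambda\Big)\sum_{K<n\le2T}\frac{(\beta(n)+2\Lambda)^2}{2n}\\
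\intertext{(Comparison with an integral)}
&\le(\rho V+o(1))\Big(\tfrac12\log^2(2B)+\mathcal O(\ell^{7/4})\Big).
\end{align*}
Summing over pairs and using \eqref{eq:greedy} and \eqref{eq:M} completes the proof.
\end{proof}

For the converse we follow the approach of Lai \cite{lai}, integrating a change of measure bound over small gaps. The first batch makes gaps above $K^{-1/2}$ easy to detect, so we integrate only over gaps between $T^{-1/2}$ and $K^{-1/2}$. We use the Bretagnolle--Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ \cite[Theorem 14.2]{ls}.

\begin{lemma}\label{lem:low}
Uniformly over all algorithms, $\Rl\ge(\Gamma-o(1))\ell^2$.
\end{lemma}

\begin{proof}
We may assume $\Rl\le\Gamma\ell^2$. Fix $\epsilon\in(0,1/2)$, on which constants may now depend, and a pair $(\ba,\ba')$ with $\rho V>0$. Let $\omega_i:=\sigma_i^2/V$ for $i\in\ba\setminus\ba'$, and $\omega_i:=0$ otherwise. Write $\bth=\bm y-x\bm\omega$, where $x=D$ and $\bm y$ lies in the hyperplane $\{D=0\}$. Let $q(\bm y,x)$ be the prior density in these coordinates. It is positive and continuous.

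The number $\rho$ is the integral of $q(\bm y,0)$ over the open set of those $\bm y$ at which $\ba$ and $\ba'$ beat all other super-arms. Choose a compact subset $\mathcal Y$ of this set that carries at least $(1-\epsilon)\rho$ of the integral. Then choose $\delta\in(0,1)$ such that, for $\bm y\in\mathcal Y$ and $|x|\le\delta$, the two best super-arms are $\ba$ and $\ba'$, and $q(\bm y,x)\ge(1-\epsilon)q(\bm y,0)$.

Let $R(\bm y,x)$ be the expected regret after time $K$ given the parameter, and let $N$ count the steps $t>K$ with $\ba_t\ne\ba'$. For $\bm y\in\mathcal Y$ and $0<x\le\delta$, we have $R(\bm y,x)\ge x\,\E_{\bm y,x}[N]$. At the alternative $(\bm y,-\epsilon x)$, each play of $\ba'$ costs $\epsilon x$. The two parameters agree on the base arms of $\ba'$, so the divergence between the two laws of the interaction satisfies
\[
\mathrm{KL}\le\frac{(1+\epsilon)^2x^2}{2V}\big(K+\E_{\bm y,x}[N]\big).
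\]
Put $\tilde R:=R(\bm y,x)+R(\bm y,-\epsilon x)$. Since $T-K\ge T/2$, the Bretagnolle--Huber inequality for the event $\{N>(T-K)/2\}$ gives $\tilde R\ge\epsilon xTe^{-\mathrm{KL}}/8$. Combining these bounds,
\begin{equation}\label{eq:point}
xR(\bm y,x)\ge\frac{2V}{(1+\epsilon)^2}\Big(\log(Tx^2)-\log\frac{8x\tilde R}\epsilon\Big)-Kx^2 .
\end{equation}

For large $B$, integrate \eqref{eq:point} over $\mathcal Y\times[T^{-1/2},\delta K^{-1/2}]$ against $\mathrm d\nu:=q(\bm y,0)\,\mathrm d\bm y\,\mathrm dx/x$. The total mass of $\nu$ is $\Theta(\ell)$, and
\[
\int\log(Tx^2)\,\mathrm d\nu\ge\frac{(1-\epsilon)\rho}4\log^2(\delta^2B),\qquad
\int Kx^2\,\mathrm d\nu\le\rho,\qquad
\int x\tilde R\,\mathrm d\nu\le\frac{1+1/\epsilon}{1-\epsilon}\,\Rl\le C\ell^2 .
\]
By Jensen's inequality, the last bound implies $\int\log(8x\tilde R/\epsilon)\,\mathrm d\nu\le C\ell\log\ell$. This region of parameters therefore contributes to $\Rl$ at least
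\[
(1-\epsilon)\int xR\,\mathrm d\nu\ge\frac{(1-\epsilon)^2}{(1+\epsilon)^2}\cdot\frac{\rho V}2\,\ell^2-C\ell\log\ell .
\]
In this region $\ba'$ is best and $\ba$ is second best, so the regions of different ordered pairs are disjoint. Sum over pairs, let $B\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Combine Lemmas \ref{lem:up} and \ref{lem:low}. None of their error terms depends on $K$.
\end{proof}

The error terms in Theorem \ref{thm:gauss} depend on the instance, and our bounds on them are at least exponential in $d$. For large networks and short horizons, Theorem \ref{thm:main} is the relevant guarantee.

\section{Conclusion}

We determined the worst-case Bayesian regret of combinatorial semi-bandits with batches of equal size, up to universal constants, and showed that unmodified Thompson Sampling attains it. The batch term is of order $mK\sqrt{\log(ed/m)}$, and every algorithm can be forced to pay this much in the first batch. Under a fixed Gaussian prior, the regret after that batch depends to leading order only on the number of batches. All results assume that the prior is correctly specified, and the effect of misspecification on the batch term remains open.

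\appendix
\section{Notation}

\begin{center}
\begin{tabular}{||c|l||}
\hline
Notation & Description\\
\hline
$d,\ m$ & Number of base arms, bound on the size of a super-arm\\
$K,\ B,\ T$ & Batch size, number of batches, horizon\\
$\Rf,\ \Rl$ & Bayesian regret in and after the first batch\\
$X_i,\ A_{i,t}$ & Indicators of $i\in\ba^*$ and of $i\in\ba_t$\\
$p_i$ & Prior probability of $i\in\ba^*$\\
$N_t(i),\ \bar N_t(i)$ & Released observations, released or pending observations\\
$\cF_j,\ \cS_j$ & Fresh and stale time steps of level $j$\\
$\hat\ba_t,\ M_t$ & Greedy super-arm and its instant regret\\
$\pi_t(\ba)$ & Posterior probability that $\ba$ is optimal\\
$D,\ V,\ \rho$ & Gap, noise variance and tie density of a pair of super-arms\\
\hline
\end{tabular}
\end{center}

\end{document}
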